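# Preferences Generated by Variable Domination Structures on Compact Spaces: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which reflexive relations on a compact metrizable space are induced by a continuous injective objective with finitely many criteria and a closed-graph map whose values are pointed convex cones. This happens exactly when the space is finite dimensional and the relation is closed and locally contained in a closed partial order. Without pointedness, the last condition disappears. In both cases, the number of criteria can be linear in the dimension, and the cones can be solid and depend in a Lipschitz way on the outcome. The main tool is an ordered version of the Menger–Nöbeling theorem: on an $n$-dimensional compact metrizable space with a closed partial order, $2n+2$ continuous increasing functions suffice to separate the points. This number is optimal for every $n$.

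**Keywords** Variable domination structure · Pointed cone · Representation of preferences · Ordered compact space · Set optimization

**Mathematics Subject Classification** 49J53 · 90C29 · 54F05 · 54F45 · 91B16

## 1 Introduction

In vector optimization with a variable domination structure, a notion due to Yu [17], an alternative $x$ dominates an alternative $z$ when $f(z)-f(x)$ lies in a convex cone attached to $x$. The cone may depend on $x$ itself (type I) or only on the outcome $f(x)$ (type II, see [3]). Durea, Strugariu and Tammer [2] showed that either type can be rewritten as the other after the spaces are enlarged. Their passage from type I to type II produces cones that contain lines, so it leaves the customary class of pointed cones. They also propose a further study of the links with set relations.

Once the criteria may be changed, what remains of a problem is the relation that says which alternatives dominate which. This raises three questions. Which relations come from a variable domination structure? How many criteria are needed? What is lost by insisting on pointed cones?

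If arbitrary domination sets are allowed, every relation on a linear space qualifies (see [16]). With convex cones, the questions belong to utility theory. The general representations known there use families of functions that may be infinite, both for preorders [4] and for nontransitive relations [13]. Likewise, a compact metric space with a closed partial order embeds in the ordered Hilbert cube [1]. Finitely many criteria and a fixed convex cone do not suffice even for countable compact spaces (Example 3.7).

We answer the three questions for compact metrizable spaces and continuous injective objectives, the second one up to a constant factor. In dimension $n$, every closed reflexive relation comes from a Lipschitz structure of type II with $16n+4$ criteria. Pointed cones can be used if and only if the relation is locally contained in a closed partial order. Then $40n+20$ criteria suffice, and $16n+12$ suffice for a closed partial order. In particular, a set optimization problem with a compact-valued Lipschitz objective on a compact subset of $\mathbb R^n$, under the lower set less relation, is a vector problem of type II with $16n+12$ criteria and pointed cones.

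Pointedness is the main difficulty. It forces all the criteria to have locally bounded variation along chains of the relation, and the classical embedding theorem gives no such control. We therefore prove an embedding theorem for increasing functions. Its optimal target dimension is $2n+2$, one more than in the unordered case. We know of no earlier result of this kind.

Some ingredients are borrowed. The staircase functions in Sect. 4 come from the proofs of the superposition theorem by Kolmogorov [9], Ostrand [14] and Kahane [7]. The use of powers of linear forms in Sect. 6 comes from the neighborly embeddings of Kalai and Wigderson [8]. Containment in a closed partial order also appears as a causality condition in relativity [15], and local partial orders appear in concurrency theory [5].

Section 2 collects the classical results that we use. Section 3 states the representation theorems. Section 4 proves the ordered embedding theorem and its sharpness, and Sect. 5 passes from orders to local orders. Section 6 constructs the cones, completes the proofs and gives two consequences. Section 7 records the limits of the results.

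## 2 Preliminaries

A *compactum* is a nonempty compact metrizable space. We write $d$ for a compatible metric, $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\dim$ for covering dimension. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the supremum norm on the space $C(X,\mathbb R^m)$ of continuous maps. A cone $C\subseteq\mathbb R^m$ is *proper* if $C\ne\mathbb R^m$, and *pointed* if $C\cap(-C)=\{0\}$.

An *ordered compactum* is a compactum $X$ with a partial order that is closed in $X\times X$. We denote by $M(X)$ the set of continuous functions $v:X\to\mathbb R$ that are increasing, meaning that $x\le z$ implies $v(x)\le v(z)$. It is a closed convex cone in $C(X,\mathbb R)$, so the Baire theorem applies to its finite powers.

**Theorem 2.1 (Nachbin [12, Chap. I])** *Let $X$ be an ordered compactum. Then $M(X)$ separates the points of $X$. If $A\subseteq X$ is nonempty and closed, every element of $M(A)$ extends to an element of $M(X)$ with the same norm.*

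The space $M(X)-M(X)$ is an algebra containing the constants, because products of nonnegative increasing functions are increasing. It is therefore dense in $C(X,\mathbb R)$ by the Stone–Weierstrass theorem. It is also a lattice, since $\max(\alpha-\beta,0)=\max(\alpha,\beta)-\beta$.

**Theorem 2.2** *Let $X$ be a compactum with $\dim X\le n$.*

(i) *The injective maps are dense in $C(X,\mathbb R^{2n+1})$.*

(ii) *The nowhere vanishing maps are dense in $C(X,\mathbb R^{n+1})$.*

(iii) *For every $\delta>0$ and $k\ge n+1$, there are $k$ finite families, each consisting of pairwise disjoint nonempty closed sets of diameter less than $\delta$, such that the interiors of the members of any $n+1$ families cover $X$.*

Parts (i) and (ii) are in [6, Chaps. V and VI], and (iii) is due to Ostrand [14]. We use three more facts.

- The set of points of $\mathbb R^m$ with at most $n$ rational coordinates has dimension at most $n$ [6].
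- A metric space that is a Lipschitz image of a compact subset of $\mathbb R^n$ has dimension at most $n$ [6, Chap. VII].
- There is a compact $n$-dimensional polyhedron in $\mathbb R^{2n+1}$ that admits no continuous injection into $\mathbb R^{2n}$. This is the van Kampen–Flores theorem [11, Sect. 5.1].

## 3 The Representation Theorems

Let $R$ be a reflexive relation on a compactum $X$. We read $xRz$ as "$x$ dominates or equals $z$". Neither transitivity nor antisymmetry is assumed.

**Definition 3.1 (representation)** A *representation of type I* of $R$ with $m$ criteria consists of a continuous injective map $f:X\to\mathbb R^m$ and a closed-graph map $K:X\rightrightarrows\mathbb R^m$, whose values are closed convex proper cones, such that for all $x,z\in X$,

$$xRz\iff f(z)-f(x)\in K(x), \tag{3.1}$$

$$xRz,\ x\ne z\implies f(z)-f(x)\notin -K(x). \tag{3.2}$$

It is *of type II* if $K=Q\circ f$ for a closed-graph map $Q:\mathbb R^m\rightrightarrows\mathbb R^m$ with values of the same kind. It is *pointed* if all the cones are pointed, in which case (3.2) follows from (3.1).

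In the sense of [2, Definition 3.2], a point $\overline x\in\Omega\subseteq X$ is nondominated on $\Omega$ if $f(\overline x)-f(x)\notin K(x)\setminus(-K(x))$ for all $x\in\Omega$. For a representation, this says that no $x\in\Omega\setminus\{\overline x\}$ satisfies $xR\overline x$. Thus a representation reproduces the global and local solutions on every feasible set.

**Definition 3.2 (regularity)** A map $Q:\mathbb R^m\rightrightarrows\mathbb R^m$ whose values are closed convex proper cones is *regular* if all its values contain a common open ball and, for some $L>0$,

$$\operatorname{dist}(v,Q(y'))\le L|v|\,|y-y'|\quad\text{for all }y,y'\in\mathbb R^m,\ v\in Q(y). \tag{3.3}$$

A representation of type II is regular if its map $Q$ is regular.

A regular map has closed graph and the Aubin property around every point of its graph. It satisfies all the assumptions placed on $Q$ in [2, Theorem 4.6].

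**Definition 3.3 (local orderability)** The relation $R$ is *locally orderable* if every point has a neighborhood $U$ with a partial order that is closed in $U\times U$ and contains $R\cap(U\times U)$.

This condition permits cycles. For instance, "at most a quarter turn counterclockwise" is a locally orderable relation on the circle.

**Theorem 3.4** *For a reflexive relation $R$ on a compactum $X$, the following are equivalent:*

(a) *$R$ has a pointed representation of type I;*

(b) *$R$ has a pointed regular representation of type II;*

(c) *$X$ is finite dimensional, and $R$ is closed and locally orderable.*

*If these conditions hold and $\dim X\le n$, then $40n+20$ criteria suffice in* (b). *If, in addition, $R$ is contained in a closed partial order on $X$, then $16n+12$ criteria suffice.*

**Theorem 3.5** *For a reflexive relation $R$ on a compactum $X$, the following are equivalent:*

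(a) *$R$ has a representation of type I;*

(b) *$R$ has a regular representation of type II;*

(c) *$X$ is finite dimensional and $R$ is closed.*

*If these conditions hold and $\dim X\le n$, then $16n+4$ criteria suffice in* (b).

The proofs are completed in Sect. 6. The linear growth of the bounds cannot be improved, since the van Kampen–Flores polyhedron requires at least $2n+1$ criteria.

The next two examples separate the nonpointed, pointed and constant structures.

**Example 3.6** On $X=[-1,1]^2$, let $xRz$ mean $z_1-x_1\ge(z_2-x_2)^2$. This relation is closed, and the first coordinate increases strictly along every nontrivial step, so there are no cycles.

For small $t>0$, a chain of $k$ equal steps leads from $(0,0)$ to $(t^2/k,t)$, and another leads from $(0,t)$ to $(t^2/k,0)$. Letting $k\to\infty$, we see that a closed transitive relation containing $R$ near the origin relates $(0,0)$ and $(0,t)$ in both directions. Hence $R$ has a regular representation but no pointed one. The nonpointed framework of [2] is thus strictly more expressive, even when the criteria may be changed.

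**Example 3.7** Order $\ell^2$ coordinatewise, and let $(e_i)$ be its standard basis. Put $z_k=\sum_{i\le k}2^{-i}e_i$ for $1\le k\le\infty$, and

$$X=\{0\}\cup\{z_k\mid 1\le k\le\infty\}\cup\{j^{-1}2^{-k}e_k\mid j,k\ge1\}.$$

This is a countable ordered compactum, so Theorem 3.4 represents it with $12$ criteria. We show that no constant cone in finite dimension represents it.

Suppose that $f:X\to\mathbb R^m$ is continuous, $f(0)=0$, and $x\le z$ is equivalent to $f(z)-f(x)\in C$ for a closed convex cone $C$. Let $C_k$ be the face of $C$ that contains $f(z_k)$ in its relative interior. Then $0\le x\le z_k$ implies $f(x)\in C_k$. The faces $C_k$ therefore increase, so $C_k=C_{k+1}$ for some $k$.

For $w_j=j^{-1}2^{-k-1}e_{k+1}$ we get $f(w_j)\in C_k$ and $f(w_j)\to0$. Hence $f(z_k)-f(w_j)\in C$ for large $j$. This gives $w_j\le z_k$, which is false.

## 4 Embedding by Increasing Functions

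For $m\ge2$, put $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and $H=\mathbf 1^\perp$. Let $\pi$ be the orthogonal projection onto $H$.

### 4.1 General Position

Increasing maps cannot be perturbed freely. The first lemma shows that they can be perturbed freely modulo $\mathbf 1$, though with no bound on the norm of the resulting map. The second allows us to use such a map with an arbitrarily small coefficient.

**Lemma 4.1** *If $X$ is an ordered compactum, the maps $\pi g$ with $g\in M(X)^m$ are dense in $C(X,H)$.*

*Proof* Approximate a given map by $(\alpha_i-\beta_i)_{i\le m}$ with $\alpha_i,\beta_i\in M(X)$. Adding $\sum_j\beta_j$ to every coordinate makes all coordinates increasing and leaves the projection unchanged. □

**Lemma 4.2** *Let $E\subseteq H$ be finite and $0<\delta<1$. There is a continuous map $S:H\to H$ with the following properties:*

(i) *$S$ is constant, equal to $(1-\delta)c$, near each $c\in E$;*

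(ii) *$\langle S(w)-S(w'),w-w'\rangle\ge0$ for all $w,w'\in H$;*

(iii) *the map $T(y):=y-\pi y+S(\pi y)$ preserves the coordinatewise order of $\mathbb R^m$, and $|T(y)-y|\le\delta(1+|y|)$.*

*Proof* Choose $r\in(0,\delta)$ so that the balls $\overline B(c,r)$, $c\in E$, are disjoint. Take a nondecreasing $C^1$ function $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[r/2,\infty)$, and satisfies $s\chi'(s)\le\delta/m$. A function of $\log s$ with sufficiently small slope has these properties. Set

$$S(w)=(1-\delta)\big(c+\chi(|w-c|)(w-c)\big)\quad\text{on }\overline B(c,r),$$

and $S(w)=(1-\delta)w$ outside these balls. Then (i) and the estimate in (iii) hold.

The map $S$ is $C^1$. Its derivative at any point has the form $\lambda I+\mu\omega\omega^{\top}$, where $0\le\lambda\le1-\delta$, $0\le\mu\le\delta/m$, and $\omega\in H$ is a unit vector. This proves (ii). The Jacobian matrix of $T$ is

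$$\lambda I+\frac{1-\lambda}{m}\mathbf 1\mathbf 1^{\top}+\mu\omega\omega^{\top}.$$

Each entry is at least $\delta/m-\mu\ge0$, so $T$ preserves the order. □

**Lemma 4.3** *Let $X$ be an ordered compactum with $\dim X\le n$, and let $c\in\mathbb R^{n+2}$. The maps that omit the value $c$ form an open dense subset of $M(X)^{n+2}$.*

*Proof* Openness follows from compactness. For density we may assume $c=0$. Let $\varphi\in M(X)^{n+2}$, and apply Lemma 4.2 with $m=n+2$ and $E=\{0\}$. Then $S=0$ on some ball $\overline B(0,\kappa)$.

Since $\dim H=n+1$, Theorem 2.2(ii) and Lemma 4.1 give $g\in M(X)^{n+2}$ such that $\pi g$ vanishes nowhere and $\|\pi g-\pi\varphi\|<\kappa$. For $\varepsilon>0$, put

$$\psi=T\circ\varphi+\varepsilon g\in M(X)^{n+2}.$$

If $|\pi\varphi(x)|\le\kappa$, then $\pi\psi(x)=\varepsilon\pi g(x)\ne0$. Otherwise, Lemma 4.2(ii) gives

$$\langle\pi\psi(x),\pi\varphi(x)\rangle\ge\varepsilon\langle\pi g(x),\pi\varphi(x)\rangle>0.$$

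Thus $\psi$ omits $0$. Choosing first $\delta$ and then $\varepsilon$ small makes $\psi$ as close to $\varphi$ as we wish. □

### 4.2 The Embedding Theorem

**Theorem 4.4** *Let $X$ be an ordered compactum with $\dim X\le n$. The injective maps form a dense $G_\delta$ subset of $M(X)^{2n+2}$.*

*Proof* Put $m=2n+2$. For $\eta>0$, let $D=\{(x,z)\mid d(x,z)\ge\eta\}$. The maps that separate every pair in $D$ form an open subset of $M(X)^m$. By the Baire theorem, it suffices to show that this subset is dense. We may assume $D\ne\emptyset$. Fix $\varphi\in M(X)^m$.

*Step 1. We approximate $\varphi$ by $\varphi'\in M(X)^m$ for which the set*

$$E'=\{\varphi'(x)\mid (x,z)\in D,\ \varphi'(x)=\varphi'(z)\}$$

*is finite.*

By Theorem 2.1 and compactness, there are $w_1,\dots,w_q\in M(X)$ such that each $(x,z)\in D$ satisfies $|w_i(x)-w_i(z)|>3$ for some $i$. Fix $\tau_0>0$. For $1\le j\le m$, choose functions $w_{j0},\dots,w_{jq}\in M(X)$ with

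$$\|w_{j0}-\varphi_j/\tau_0\|<1,\qquad \|w_{ji}-w_i\|<1\quad(1\le i\le q).$$

By Lemma 4.3 and the Baire theorem, we can arrange that at most $n+1$ of these $m(q+1)$ functions take integer values at any one point. By compactness, there is $\gamma\in(0,1/2)$ such that, at each point, at most $n+1$ of their values are at distance less than $\gamma$ from $\mathbb Z$.

Let $\sigma(s)=\lfloor s\rfloor$ when $\operatorname{dist}(s,\mathbb Z)\ge\gamma$, and interpolate linearly on the remaining intervals. Then $\sigma$ is continuous and increasing, and $|\sigma(s)-s|\le1$. Choose $\tau_1,\dots,\tau_q>0$ so that $\tau_0,\dots,\tau_q$ are linearly independent over $\mathbb Q$, and put

$$\varphi'_j=\sum_{i=0}^q\tau_i\,\sigma\circ w_{ji}\in M(X).$$

If $\tau_1,\dots,\tau_q$ are small enough, then $\|\varphi'_j-\varphi_j\|\le3\tau_0$.

Let $J(x)$ be the set of indices $j$ such that $\operatorname{dist}(w_{ji}(x),\mathbb Z)<\gamma$ for some $i$. It has at most $n+1$ elements. If $j\notin J(x)$, then $\varphi'_j(x)$ lies in a fixed finite set.

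Suppose that $(x,z)\in D$ and $j\notin J(x)\cup J(z)$. For some $i$, the numbers $w_{ji}(x)$ and $w_{ji}(z)$ differ by more than $1$, so their integer parts differ. Rational independence gives $\varphi'_j(x)\ne\varphi'_j(z)$.

Consequently, if $(x,z)\in D$ and $\varphi'(x)=\varphi'(z)$, then $J(x)$ and $J(z)$ cover all $2n+2$ indices. They must then be disjoint. Every coordinate of the common value therefore lies in a fixed finite set, so $E'$ is finite.

*Step 2. We remove the remaining coincidences.*

Apply Lemma 4.2 with $E=\pi(E')$. By compactness of $D$ and Lemma 4.2(i), there is $\kappa>0$ such that

$$(x,z)\in D,\quad |\varphi'(x)-\varphi'(z)|<2\kappa\implies S(\pi\varphi'(x))=S(\pi\varphi'(z)). \tag{4.1}$$

Since $\dim H=2n+1$, Theorem 2.2(i) and Lemma 4.1 give $g\in M(X)^m$ such that $\pi g$ separates every pair in $D$ and $\|\pi g-\pi\varphi'\|<\kappa/2$. Take $\varepsilon>0$ with $2\varepsilon\|g\|<\kappa$, and put

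$$\psi=T\circ\varphi'+\varepsilon g\in M(X)^m.$$

Fix $(x,z)\in D$, and write $\Delta u=u(z)-u(x)$ for any map $u$. There are three cases.

- If $|\pi\Delta\varphi'|\ge\kappa$, then Lemma 4.2(ii) and the inequality $|\pi\Delta g-\pi\Delta\varphi'|<\kappa$ give
$$\langle\pi\Delta\psi,\pi\Delta\varphi'\rangle\ge\varepsilon\langle\pi\Delta g,\pi\Delta\varphi'\rangle>0.$$
- If $|(I-\pi)\Delta\varphi'|\ge\kappa$, then $(I-\pi)\Delta\psi=(I-\pi)(\Delta\varphi'+\varepsilon\Delta g)\ne0$.
- Otherwise $|\Delta\varphi'|<2\kappa$, and (4.1) gives $\pi\Delta\psi=\varepsilon\pi\Delta g\ne0$.

Thus $\psi$ separates every pair in $D$. It is arbitrarily close to $\varphi$ if $\tau_0$, $\delta$ and $\varepsilon$ are chosen small, in this order. □

### 4.3 Sharpness

The extra coordinate is needed because the order can force a level set of an increasing function to contain a van Kampen–Flores polyhedron.

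**Theorem 4.5** *For every $n\ge0$, there is an ordered compactum $X$ with $\dim X\le n$ such that no element of $M(X)^{2n+1}$ is injective.*

*Proof* Let $m=2n+2$. Write points of $\mathbb R^m$ as $w+s\mathbf 1$ with $w\in H$, and define a closed partial order by

$$w+s\mathbf 1\le w'+s'\mathbf 1\iff |w'-w|\le2m(s'-s).$$

Put $Z=\{w+s\mathbf 1\mid |w|\le2,\ |s|\le2\}$. Let $\Sigma$ be a compact $n$-dimensional polyhedron in the unit ball of $H$ that admits no continuous injection into $\mathbb R^{2n}$.

Call $\theta:\{w\in H\mid |w|\le2\}\to[-2,2]$ *admissible* if it is Lipschitz with constant $1/(2m)$, and put $\Gamma_\theta(w)=w+\theta(w)\mathbf 1$.

Let $P$ be an affine subspace obtained by prescribing rational values for $n+1$ coordinates. For $0<\gamma\le1$, let $P^\gamma$ be the open set where each of these coordinates differs from its prescribed value by less than $\gamma$. We claim that, for every admissible $\theta$,

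$$\operatorname{vol}_H\{a\in H\mid |a|<1,\ \Gamma_\theta(\Sigma+a)\cap P^\gamma\ne\emptyset\}\le C\gamma, \tag{4.2}$$

where $C$ depends only on $n$ and $\Sigma$.

Select one coordinate $i$ that is not prescribed. Partition $Z\cap P^\gamma$ into $O(\gamma^{-n})$ parts, using a grid of mesh $\gamma$ in the other $n$ free coordinates. If $\Gamma_\theta(w)$ and $\Gamma_\theta(w')$ lie in the same part, their difference $v$ satisfies $|v_j|\le2\gamma$ for $j\ne i$. Moreover,

$$\Big|\sum_jv_j\Big|=m|\theta(w)-\theta(w')|\le\frac{|w-w'|}2\le\frac{|v|}2.$$

It follows that $|v|\le|v_i|+2m\gamma\le|v|/2+4m\gamma$, and so $|w-w'|\le8m\gamma$.

Thus $\Gamma_\theta^{-1}(P^\gamma)$ is covered by $O(\gamma^{-n})$ sets of diameter $O(\gamma)$. The same is true of $\Sigma$. The set in (4.2) is therefore covered by $O(\gamma^{-2n})$ sets of diameter $O(\gamma)$. Since $\dim H=2n+1$, the claim follows.

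Enumerate these subspaces as $P_1,P_2,\dots$. Choose $\gamma_j\in(0,1]$ so that $C\sum_j\gamma_j$ is less than the volume of the unit ball of $H$. Set

$$X=\Big(Z\setminus\bigcup_jP_j^{\gamma_j}\Big)\cup\{-\mathbf 1,\mathbf 1\}.$$

This set is compact. Apart from the two isolated points $\pm\mathbf 1$, its points have at most $n$ rational coordinates, so $\dim X\le n$. By (4.2), for every admissible $\theta$ there is $a$ with $|a|<1$ and $\Gamma_\theta(\Sigma+a)\subseteq X$.

Suppose that $\varphi\in M(X)^{2n+1}$ is injective, and let $u=\sum_j\varphi_j$. Then $u(-\mathbf 1)<u(\mathbf 1)$. Fix $c$ strictly between these values, and extend $u$ to an element of $M(Z)$. For $|w|\le2$ we have $w-2\cdot\mathbf 1\le-\mathbf 1$ and $\mathbf 1\le w+2\cdot\mathbf 1$. Hence

$$\theta(w)=\min\{s\in[-2,2]\mid u(w+s\mathbf 1)\ge c\}$$

is well defined, and $u\circ\Gamma_\theta=c$. Since $u$ is increasing, $\theta(w')\le\theta(w)+|w-w'|/(2m)$. Thus $\theta$ is admissible.

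For a suitable $a$, the map $w\mapsto\varphi(\Gamma_\theta(w+a))$ is then a continuous injection of $\Sigma$ into the hyperplane $\{y\in\mathbb R^{2n+1}\mid\sum_jy_j=c\}$. This contradicts the choice of $\Sigma$. □

## 5 From Local Orders to a Global Embedding

Call $h:X\to\mathbb R^N$ *locally monotone for $R$* if every point has a neighborhood $O$ and a vector $\ell\in\mathbb R^N$ such that

$$|h(z)-h(x)|\le\langle\ell,h(z)-h(x)\rangle\quad\text{whenever }x,z\in O\text{ and }xRz. \tag{5.1}$$

If $R$ is contained in a closed partial order on $X$, every increasing map has this property with $\ell=\mathbf 1$. In general, the orders in Definition 3.3 need not agree on overlaps. We first make them agree.

**Lemma 5.1** *Let $R$ be a locally orderable reflexive relation on a compactum $X$. There are $\delta>0$ and a relation $\preceq$ on $X$ whose restriction to each closed set $A$ of diameter at most $\delta$ is a closed partial order containing $R\cap(A\times A)$.*

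*Proof* Call a function on a subset of $X$ *$R$-increasing* if it is continuous and $xRz$ implies $v(x)\le v(z)$. By compactness, there is $r>0$ such that $R$ is contained in a closed partial order on each ball $\overline B(x_0,3r)$. By Theorem 2.1, the $R$-increasing functions on this ball separate its points.

We claim that $x_0$ has an open neighborhood $O\subseteq B(x_0,r)$ with the following property: every $R$-increasing function $v$ on $\overline B(x_0,r)$ agrees on $O$ with an $R$-increasing function on $\overline B(x_0,3r)$.

Let $A_0=\{x\mid r\le d(x,x_0)\le3r\}$. By compactness, there are $R$-increasing functions $w_1,\dots,w_q$ on $\overline B(x_0,3r)$ that vanish at $x_0$ and satisfy $\max_i|w_i|\ge2$ on $A_0$. Let $\alpha$ and $\beta$ be the truncations to $[0,1]$ of $2+\min_iw_i$ and $\max_iw_i-1$, respectively. At each point of $A_0$, either $\alpha=0$ or $\beta=1$. On

$$O=\{x\in B(x_0,r)\mid\max_i|w_i(x)|<1\}$$

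we have $\alpha=1$ and $\beta=0$.

After an affine rescaling, we may assume $0\le v\le1$. Define

$$\widetilde v=\min(\alpha,\max(v,\beta))\ \text{ on }\overline B(x_0,r),\qquad \widetilde v=\alpha\ \text{ on }A_0.$$

The formulas agree on the overlap, so $\widetilde v$ is continuous, and $\widetilde v=v$ on $O$. The function $\widetilde v$ respects every related pair in $\overline B(x_0,r)$. Also $\min(\alpha,\beta)\le\widetilde v\le\alpha$, with equality throughout on $A_0$. Since both bounds are $R$-increasing, $\widetilde v$ respects every related pair with a point in $A_0$. This proves the claim.

Now let $x\preceq z$ mean that $d(x,z)\le2r$ and $v(x)\le v(z)$ for every $R$-increasing function $v$ on $\overline B(x,2r)$. For $x\in O$ we have

$$\overline B(x_0,r)\subseteq\overline B(x,2r)\subseteq\overline B(x_0,3r).$$

By the claim, points $x,z\in O$ satisfy $x\preceq z$ exactly when $v(x)\le v(z)$ for every $R$-increasing function on $\overline B(x_0,3r)$. Thus $\preceq$ is a relatively closed partial order on $O$ containing the restriction of $R$. Take $\delta$ smaller than a Lebesgue number of the cover by the sets $O$. □

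**Theorem 5.2** *Let $R$ be a locally orderable reflexive relation on a compactum $X$ with $\dim X\le n$. There is a continuous injective map $h:X\to\mathbb R^{5n+3}$ that is locally monotone for $R$.*

*Proof* Take $\preceq$ and $\delta$ from Lemma 5.1. In this proof, "increasing" refers to $\preceq$. Take families $\mathcal F_1,\dots,\mathcal F_{4n+2}$ from Theorem 2.2(iii). We regard members of different families as distinct, and let $p$ be the total number of members. Give each member $W$ a closed neighborhood $U_W$ of diameter at most $\delta$, keeping these neighborhoods disjoint within each family.

The space $M(U_W)-M(U_W)$ is a dense lattice containing the constants. By approximation and truncation, it contains a function $\chi_W=\alpha_W-\beta_W$, with $\alpha_W,\beta_W\in M(U_W)$, that takes values in $[0,1]$, equals $1$ on $W$, and has support in $\operatorname{int}U_W$. We extend $\chi_W$, and products with $\chi_W$, by zero to $X$.

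*Step 1. Separation of points.* Choose one member from each of $2n+2$ distinct families, and suppose that their intersection $A$ is nonempty. Consider the tuples $(\varphi_W)\in\prod_WM(U_W)$ for which the corresponding $2n+2$ functions separate the points of $A$.

By Theorem 4.4, these tuples form a $G_\delta$ set. This set is dense. Indeed, approximate the restrictions to $A$ within $\varepsilon$ by separating increasing functions, extend them by Theorem 2.1, and truncate each extension between $\varphi_W-\varepsilon$ and $\varphi_W+\varepsilon$.

By the Baire theorem, we can choose $(\varphi_W)$ with this property for every such choice of members. Taking the $\varphi_W$ close to distinct constants, we also make their ranges pairwise disjoint. Put

$$g_k=\sum_{W\in\mathcal F_k}\chi_W\varphi_W\qquad(1\le k\le4n+2).$$

Then $g_k=\varphi_W$ on each $W\in\mathcal F_k$.

Let $x\ne z$. Each point is missed by at most $n$ families, so at least $2n+2$ families cover both points. If one of these families has $x$ and $z$ in different members, the corresponding $g_k$ separates them. Otherwise both points lie in an intersection $A$ as above, and again some $g_k$ separates them.

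*Step 2. Increasing functions with comparable increments.* Put $v_W^0=\alpha_W+\beta_W+\varphi_W$. Suppose that the functions $v^j_W\in M(U_W)$ have been defined. For each $W'$ with $U_{W'}\cap U_W\ne\emptyset$, restrict $v^j_{W'}$ to this intersection and extend it to $U_W$ by Theorem 2.1. Let $v_W^{j+1}$ be the sum of these extensions. Then $\max_W\|v_W^{j+1}\|\le p\max_W\|v_W^j\|$, so

$$u_W=\sum_{j\ge0}(2p)^{-j}v_W^j$$

converges in $M(U_W)$.

The function $u_W-v_W^0$ is increasing. On $U_W\cap U_{W'}$, so is

$$u_W-(2p)^{-1}u_{W'}=v_W^0+\sum_{j\ge0}(2p)^{-j-1}\big(v_W^{j+1}-v_{W'}^j\big).$$

Hence the increments along any pair $x\preceq z$ in $U_W\cap U_{W'}$ satisfy

$$|\Delta\chi_{W'}|+|\Delta\varphi_{W'}|\le\Delta u_{W'}\le2p\,\Delta u_W. \tag{5.2}$$

*Step 3. Assembly.* Put $g'_k=\sum_{W\in\mathcal F_k}\chi_Wu_W$ for $1\le k\le n+1$, and

$$h=(g_1,\dots,g_{4n+2},g'_1,\dots,g'_{n+1}).$$

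This map is continuous, and it is injective by Step 1.

Given $x_0\in X$, choose $k\le n+1$ and $W\in\mathcal F_k$ with $x_0\in\operatorname{int}W$. Choose a neighborhood $O\subseteq W$ of $x_0$ such that, for each $W'$, either $O\subseteq U_{W'}$ or $\chi_{W'}=0$ on $O$. If $x,z\in O$ and $xRz$, then $x\preceq z$. All the functions involved are bounded, so (5.2) gives

$$|\Delta h|\le C\,\Delta u_W=C\,\Delta g'_k,$$

with $C$ independent of $x$ and $z$. This is (5.1). □

## 6 Construction of the Cones

### 6.1 A Polynomial Change of Criteria

**Proposition 6.1** *Let $R$ be a closed reflexive relation on a compactum $X$, and let $h:X\to\mathbb R^N$, $N\ge1$, be continuous and injective. Then $R$ has a regular representation of type II with $8N-4$ criteria, each a polynomial in $h$. If $h$ is locally monotone for $R$, the representation can be taken pointed.*

*Proof* Put $k=2N-1$. Regard a vector of $\mathbb R^N$ as a polynomial of degree less than $N$, and evaluate it at $1,\dots,k$. This defines an injective linear map into $\mathbb R^k$. A nonzero vector in its range $V$ has at most $N-1$ zero coordinates. Hence the coordinatewise product of two nonzero vectors of $V$ is nonzero. By compactness and homogeneity, there is $c>0$ with

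$$\sum_ia_i^2b_i^2\ge c|a|^2|b|^2\quad\text{for all }a,b\in V. \tag{6.1}$$

An injective linear map preserves local monotonicity. We may therefore identify $X$ with its image in $V$, and $h$ with the inclusion into $\mathbb R^k$.

Using coordinatewise powers, set

$$f(w)=(w,w^2,w^3,w^4)\in\mathbb R^{4k},\qquad 4k=8N-4.$$

For a polynomial $p(w)=\sum_ip_i(w_i)$ with $\deg p_i\le4$, let $[p]\in\mathbb R^{4k}$ be its vector of nonconstant coefficients. Then

$$\langle[p],f(z)-f(x)\rangle=p(z)-p(x).$$

For $a\in\mathbb R^k$ and $b\in X$, let $\eta(a,b)$ be the Euclidean distance from $(a,b)$ to $R$, and put

$$p_{a,b}(w)=\sum_i(w_i-a_i)^2(w_i-b_i)^2-c\,\eta(a,b)^2|w-a|^2.$$

For $x,z,b\in X$, we have $p_{x,b}(x)=0$ and the following three facts.

- If $xRz$, then $\eta(x,b)\le|z-b|$, so $p_{x,b}(z)\ge0$ by (6.1).
- If $(x,z)\notin R$, then $p_{x,z}(z)<0$, because $R$ is closed and reflexive.
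- If $x\ne z$, then $p_{x,x}(z)>0$.

Fix a closed ball in $\mathbb R^k$ that contains $X$. For $y\in\mathbb R^{4k}$, let $a(y)$ be the metric projection of the first block of $y$ onto this ball. Thus $a(f(x))=x$ for $x\in X$. Define

$$G(y)=\{[p_{a(y),b}]\mid b\in X\},\qquad Q(y)=\{v\mid\langle\xi,v\rangle\ge0\text{ for all }\xi\in G(y)\}. \tag{6.2}$$

The three facts give (3.1) and (3.2).

Suppose next that $h$ is locally monotone. Cover $X$ by finitely many balls $B(x_j,r_j)$ such that (5.1) holds on $X\cap B(x_j,3r_j)$ with a vector $\ell_j$. The map

$$\ell(a)=\sum_j\max(0,\,2-|a-x_j|/r_j)\,\ell_j$$

is bounded and Lipschitz. It satisfies $\langle\ell(x),z-x\rangle\ge|z-x|$ whenever $xRz$ and $|z-x|\le\min_jr_j$. For a sufficiently large $A\ge2$, the polynomials

$$q_a(w)=\langle\ell(a),w-a\rangle+A\sum_i(w_i-a_i)^4$$

therefore satisfy $q_x(z)\ge|z-x|$ for all $(x,z)\in R$. Also $q_x(x)=0$.

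Let $L_0\ge1$ be a Lipschitz constant of $f$ on $X$. Add to $G(y)$ all vectors $[q_{a(y)}]+\zeta$ with $|\zeta|\le1/L_0$, and define $Q(y)$ from this larger set as in (6.2). For $y=f(x)$, the new inequalities hold at $f(z)-f(x)$ whenever $xRz$. Hence (3.1) and (3.2) remain true. Since $G(y)$ now contains a ball, $Q(y)$ is pointed.

It remains to check regularity, in both cases. The elements of $G(y)$ are indexed by $b$ or $\zeta$. They are uniformly bounded and Lipschitz in $y$ with a common constant $L$. Let $e$ be the unit vector corresponding to the monomial $w_1^4$. Then $\langle\xi,e\rangle\ge1$ for all $y$ and all $\xi\in G(y)$. So every $Q(y)$ is proper and contains a fixed ball around $e$. Finally,

$$v\in Q(y)\implies v+L|v|\,|y-y'|\,e\in Q(y'),$$

which proves (3.3). □

### 6.2 Proofs of the Representation Theorems

*Proof of Theorem 3.5* Clearly (b) implies (a). Under (a), the map $f$ embeds $X$ in $\mathbb R^m$, so $X$ is finite dimensional. The relation $R$ is closed by (3.1), because $K$ has closed graph. Under (c), apply Theorem 2.2(i) and Proposition 6.1 with $N=2n+1$. □

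*Proof of Theorem 3.4* Again (b) implies (a). Assume (a). In view of Theorem 3.5, only local orderability needs proof.

Fix $x_0\in X$. Since $K(x_0)$ is closed, convex and pointed, there is $\ell$ with $\langle\ell,v\rangle>1$ for all unit vectors $v\in K(x_0)$. The graph of $K$ is closed and the unit sphere is compact, so the same holds for $K(x)$ when $x$ lies in some neighborhood $U$ of $x_0$. Thus

$$K(x)\subseteq C:=\{v\mid |v|\le\langle\ell,v\rangle\}\quad\text{for all }x\in U. \tag{6.3}$$

The cone $C$ is closed, convex and pointed, and $f$ is injective. Hence the condition $f(z)-f(x)\in C$ defines a closed partial order on $U$ containing the restriction of $R$.

Assume (c). Theorem 5.2 and Proposition 6.1, with $N=5n+3$, give (b) with $40n+20$ criteria. If $R$ is contained in a closed partial order on $X$, use Theorem 4.4 in place of Theorem 5.2. Then $N=2n+2$, which gives $16n+12$ criteria. □

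### 6.3 Other Solution Concepts

Let $Y$ be a normed space, $C\subseteq Y$ a closed convex cone, and $F:X\rightrightarrows Y$. In the set approach with the lower set less relation [10], a point $\overline x\in\Omega$ is *minimal* if, for every $x\in\Omega$, the inclusion $F(\overline x)\subseteq F(x)+C$ implies $F(x)\subseteq F(\overline x)+C$.

**Corollary 6.2** *Let $X\subseteq\mathbb R^n$ be nonempty and compact. Suppose that $F$ has nonempty compact values and is Lipschitz for the Hausdorff distance. Then there are a continuous map $f:X\to\mathbb R^{16n+12}$ and a regular map $Q$ with pointed values such that, on every $\Omega\subseteq X$, the minimal points of $F$ are exactly the nondominated points of type II for $f$ and $Q$.*

*Proof* The sets $F(x)+C$ are closed. With the Hausdorff distance, they form a metric space $\mathcal X$ that is a Lipschitz image of $X$. Thus $\mathcal X$ is a compactum of dimension at most $n$, and reverse inclusion is a closed partial order on it.

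Represent this order by a pair $(f_0,Q)$ from Theorem 3.4, and put $f(x)=f_0(F(x)+C)$. Then $f(z)-f(x)\in Q(f(x))\setminus\{0\}$ exactly when $F(x)+C$ strictly contains $F(z)+C$. □

Here $Y$ may be infinite dimensional, and $C$ may have empty interior.

The other standard solution concept attaches the cone to the candidate. Given a cone-valued map $D$, a point $\overline y\in\Omega$ is a *minimal element* if $\overline y-y\notin D(\overline y)$ for all $y\in\Omega\setminus\{\overline y\}$ (see [3]).

**Corollary 6.3** *Let $A\subseteq\mathbb R^n$, $n\ge1$, be nonempty and compact. Let $D:A\rightrightarrows\mathbb R^n$ have closed graph and pointed convex cones as values. There are a polynomial map $f:\mathbb R^n\to\mathbb R^{8n-4}$ and a regular map $Q$ with pointed values such that, on every $\Omega\subseteq A$, the minimal elements for $D$ are exactly the nondominated points of type II for $f$ and $Q$.*

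*Proof* Let $yRy'$ mean $y'-y\in D(y')$. This relation is closed and reflexive. The argument that gave (6.3) shows that the inclusion of $A$ in $\mathbb R^n$ is locally monotone for $R$. Apply Proposition 6.1. □

## 7 Conclusions

On a finite-dimensional compactum, the cones admitted in [2] can represent every closed reflexive relation. Requiring pointed cones adds exactly one condition, local orderability. In either class, Lipschitz dependence and a common interior direction impose no further restriction once the criteria may be changed.

The results have three limits. They concern compact spaces only. The number $2n+2$ in Theorem 4.4 is exact, but the numbers of criteria in Theorems 3.4 and 3.5 are shown to be optimal only up to a constant factor. Finally, the new objective is in general merely continuous. Coderivative optimality conditions for the new problem therefore need not give useful information about the original one.
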